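# Exactly Unbiased Off-Policy Policy Evaluation under Unknown Drift by Revisiting Logged Pairs, with Minimax Rates for Latent Factor Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy policy evaluation over $T$ intervals, where rewards change arbitrarily and each value must be reported in its own interval. We assume that the context distribution is fixed, that rewards do not react to logging, and that the logger can revisit context–action pairs. We give a logging rule and an exactly unbiased estimator that use no model of the drift. With $n$ observations per interval on average, the mean squared error is $O(\Lambda^2/(nT^2)+R/n)$, uniformly in $T$. Here $\Lambda$ is the nuclear norm of the centered, weighted reward matrix, and $R$ measures how poorly one random reward path is reproduced from about $n/4$ others. This bound requires knowing $\Lambda$ up to a constant. For bounded rewards, a version without that input loses a factor $\log n$ and an additive $O(n^{-3}\log n)$, and both versions have finite sample confidence intervals. For rewards with unknown latent factors of scale $\gamma$ and a residual of scale $\sigma$, we prove that the minimax error in large populations is of order $\sigma^2/n+\gamma^2/(n\min\{n,T\})$, even if bias and hindsight are allowed. Independent logging cannot improve on order $(\sigma^2+\gamma^2)/n$.

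## 1 INTRODUCTION

In off-policy policy evaluation (OPE), data logged under one policy are used to estimate the value of another. Importance sampling and doubly robust estimators (Dudík et al., 2011) do this without bias in a fixed environment. When rewards drift, old data become hard to use. Sliding windows (Jagerman et al., 2019) accept bias in exchange for lower variance, and the right window depends on the unknown drift.

Liu et al. (2023) proposed a way out based on survey sampling. They put old data into a proxy value and correct the proxy with new data. Their regression-assisted estimator is asymptotically unbiased and has a large sample confidence interval (CI). Their analysis fixes the proxy and lets the new sample grow. It leaves open how much a long history can help when each new sample is small, and whether avoiding bias costs accuracy.

Survey sampling also offers a second tool, which is to observe the same units on several occasions. Its classical theory assumes a specified correlation structure (Patterson, 1950; Nijman et al., 1991; Kowalski and Wesołowski, 2015). For a general known covariance, Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) optimize which coordinates to observe together, and the latter prove minimax optimality for one linear functional. They also treat a covariance estimated from fully observed vectors. Their stability bound requires an estimation error below the smallest eigenvalue, which a sample covariance from fewer than $T$ vectors cannot have. In our problem $T$ can far exceed the sample size, and complete vectors do not exist until the last interval.

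Other related work designs logging probabilities for OPE (Douglas et al., 2026), studies inference under smooth drift (Sahu and Wells, 2026), and reuses random probes to track the trace of a slowly changing matrix (Dharangutte and Musco, 2021).

In this work, we let the logger revisit context–action pairs that it drew from the behavior policy, and we budget the expected total number of observations. We introduce the *multilevel regression-assisted estimator* and prove three things.

1. It is exactly unbiased for every reward sequence and runs in real time. Its error bound has absolute constants and holds for every horizon, without knowledge of the covariance (Theorems 1 and 2). For bounded rewards it has finite sample CIs (Theorem 3).
2. Given one tuning scalar, the first term of this bound matches, up to a constant, a large-population lower bound for procedures that know the covariance and have hindsight (Theorem 4).
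3. For latent factor rewards it attains the minimax rate, with no logarithmic loss (Theorem 5). With no residual and $T\ge n$, the error is of order $n^{-2}$, whereas independent logging gives order $n^{-1}$ in large populations. On these classes, accepting bias improves the error by at most a constant factor.

## 2 PROBLEM SETUP

**Notation.** Let $\mathcal U=\mathcal S\times\mathcal A$ be a finite set of context–action pairs. The context distribution $P$ and the behavior policy $\pi_b$ define $p(s,a)=P(s)\pi_b(a|s)$. We assume that $\pi_b$ is known and is positive wherever the target policy $\pi$ is. We write $\|\cdot\|_*$ for the nuclear norm and $\lesssim$ for an inequality up to an absolute constant. Negative powers of positive semidefinite matrices are taken on their range.

**Nonstationary OPE.** Interval $k=1,\dots,T$ has a reward function $r_k$. The sequence is arbitrary and is fixed before logging starts. For $x=(s,a)$, define
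$$y_k(x)=\frac{\pi(a|s)}{\pi_b(a|s)}\,r_k(s,a),\qquad J_k=\mathrm E_{X\sim p}[y_k(X)].$$
Thus $J_k$ is the value of $\pi$ in interval $k$. We call $y(x)\in\mathbb R^T$ the *path* of $x$. The error of a sequence of estimates is
$$\mathrm{MSE}=\frac1T\sum_{k=1}^T\mathrm E(\hat J_k-J_k)^2 .$$

**Logging with revisits.** In interval $k$, the logger observes $r_k(x)$ at unit cost, for pairs $x$ that it draws from $p$ now or drew earlier. It may see part of an interval's data before choosing the rest. It must report $\hat J_k$ before interval $k+1$. A procedure has *budget $n$* if its expected total cost is at most $nT$. *Independent logging*, the setting of Liu et al. (2023), draws a fresh sample of fixed size $n_k$ in each interval.

**Two measures of drift.** Let $\Sigma$ be the covariance matrix of $y(X)$, and set
$$\Lambda=\operatorname{tr}\Sigma^{1/2}.$$
This is the nuclear norm of the matrix with entries $\sqrt{p(x)}\,(y_k(x)-J_k)$. With unit variances, $\Lambda$ ranges from $\sqrt T$ for perfectly correlated intervals to $T$ for uncorrelated ones.

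Next, draw $X_0,\dots,X_{m+1}$ independently from $p$, write $z(x)=y(x)-y(X_0)$, and set
$$R_m=\frac1T\,\mathrm E\min_{\|b\|_2\le1}\Big\|z(X_{m+1})-\sum_{i=1}^m b_i\,z(X_i)\Big\|^2. \tag{1}$$
This is the part of a new path that $m$ other paths cannot reproduce. Taking $b=0$ gives $R_m\le 2\operatorname{tr}\Sigma/T$. For comparison, importance sampling with $n$ fresh pairs per interval has $\mathrm{MSE}=\operatorname{tr}\Sigma/(nT)$.

## 3 BACKGROUND

The difference estimator (Cassel et al., 1976) starts from a proxy $\hat y_k$ with known population mean and adds a sample mean of $y_k-\hat y_k$. It is unbiased for any proxy fixed in advance. Liu et al. (2023) build the proxy from context features and old data, and adjust it by regression on the new sample.

If the proxy's mean is unknown, it can be estimated on a larger sample. That estimate can in turn be assisted by a cheaper proxy. Repeating this step gives the telescoping sum of multilevel Monte Carlo (Giles, 2008). To use this idea, we need proxies at every level of cost, each computable from a pair's own past observations.

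## 4 A MULTILEVEL ESTIMATOR UNDER UNKNOWN DRIFT

The main difficulty is the following question.

*How can we decide when to revisit a pair, and predict its reward between visits, without a model of the drift?*

### 4.1 Proxy Values from a Pilot Panel

We log an *anchor* $X_0$ and a *pilot panel* $X_1,\dots,X_m$ in every interval. Their rewards give a feature vector for the interval,
$$u_k=m^{-1/2}\big(z_k(X_1),\dots,z_k(X_m)\big)^\top .$$
For any other pair, we regress its observed rewards on these features. This regression runs across intervals, separately for each pair.

Fix $\lambda>0$. We build a schedule $S$ of visiting times, starting from the empty set. In interval $k$, let
$$A_k=\lambda I+\sum_{t\in S,\,t<k}\frac{u_tu_t^\top}{q_t},\qquad h_k=u_k^\top A_k^{-1}u_k,\qquad q_k=\min\{1,h_k\}. \tag{2}$$
We add $k$ to $S$ with probability $q_k$. For a pair $x$ logged at the times in $S$, the proxy is
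$$\hat z_k(x)=\begin{cases}z_k(x),&k\in S,\\[2pt] u_k^\top A_k^{-1}\sum_{t\in S,\,t<k}u_tz_t(x)/q_t,&k\notin S.\end{cases} \tag{3}$$
Rule (2) is a form of the online leverage score sampling of Cohen et al. (2016). Chen et al. (2022) use related sampling for online regression. A larger $\lambda$ gives a cheaper and coarser proxy.

### 4.2 The Multilevel Regression-Assisted Estimator

We run this construction at geometrically spaced values of $\lambda$, using larger groups of pairs for cheaper proxies.

**Algorithm 1.** The inputs are an integer $m\ge1$ and a scale $c>0$.

Draw the anchor, the pilot, and groups $G_0,G_1,\dots$ of sizes $N_j=2^jm$, all independently from $p$. Level $j\ge1$ uses (2) and (3) with $\lambda_j=(N_j/c)^2$. It has its own schedule $S_j$, probabilities $q_{j,k}$ and proxy $\hat z^{\,j}$. Level $0$ has $\hat z^{\,0}=z$. In each interval $k$:

1. Log the anchor, the pilot and $G_0$. Form $u_k$ and draw an independent uniform $\omega_k\in(0,1)$.
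2. For each $j\ge1$ with $\omega_k<q_{j,k}$, add $k$ to $S_j$ and log $G_{j-1}$ and $G_j$.
3. With $d_{j,k}=\hat z^{\,j}_k-\hat z^{\,j+1}_k$, report
$$\hat J_k=y_k(X_0)+\sum_{j\ge0}\sum_{x\in G_j}\frac{d_{j,k}(x)}{N_j},\qquad \hat V_k=\sum_{j\ge0}\sum_{x\in G_j}\frac{d_{j,k}(x)^2}{N_j^2}. \tag{4}$$

Since $q_{j,k}\le\|u_k\|^2/\lambda_j$, only finitely many schedules are nonempty at any time. The other levels have proxy zero. The sums are therefore finite, and a group need only be drawn when first used.

If a bound $|y_k(x)|\le W$ is known, we clip each prediction in (3) to $[-W-y_k(X_0),\,W-y_k(X_0)]$. This can only reduce its error.

## 5 THEORETICAL ANALYSIS

We first give guarantees for every reward sequence and then turn to optimality. All proofs are in Appendix A.

**Theorem 1 (Properties of the estimator).** *For every reward sequence and all $m,T\ge1$ and $c>0$, Algorithm 1 satisfies $\mathrm E\hat J_k=J_k$ for all $k$. Its expected cost is at most $(2m+1)T+20c\Lambda$, and*
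$$\mathrm{MSE}\le\frac1T\sum_{k=1}^T\mathrm E\hat V_k\le\frac{102\,\Lambda}{cT}+\frac{12R_m}{m}.$$

The algorithm does not use $T$, so the theorem also applies to every initial segment of the sequence. The pilot may be far too small to estimate $\Sigma$.

From now on, let $n\ge6$ be an integer and $m=\lfloor(n-2)/4\rfloor$. Then $2m+1\le n/2$ and $m\ge n/9$. Substitution gives the following.

**Corollary 1.** *If $\bar\Lambda>0$ and $\Lambda\le\bar\Lambda$, then Algorithm 1 with $c=nT/(40\bar\Lambda)$ has budget $n$ and*
$$\mathrm{MSE}\lesssim\frac{\bar\Lambda^2}{nT^2}+\frac{R_m}{n}. \tag{5}$$

**Removing the tuning parameter.** Suppose that $T$ and a bound $|y_k(x)|\le W$ are known. Let $\ell=\lceil\log_2n\rceil$ and $a_i=2WT\,2^{i-\ell}$ for $i=0,\dots,\ell$. Let $\hat\Lambda_k$ be the nuclear norm of the matrix with rows $u_1^\top,\dots,u_k^\top$. It is nondecreasing in $k$ and at most $2WT$.

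Assign interval $k$ to the smallest *stage* $i$ with $\hat\Lambda_k\le a_i$. When stage $i$ begins, empty all schedules and set $c$ to
$$c_i=\frac{nT}{28(\ell+1)a_i}.$$

**Theorem 2 (Unknown $\Lambda$).** *For every reward sequence with $|y_k(x)|\le W$, the staged algorithm is exactly unbiased, has budget $n$, and satisfies*
$$\mathrm{MSE}\le\frac1T\sum_{k=1}^T\mathrm E\hat V_k\lesssim\Big(\frac{\Lambda^2}{nT^2}+\frac{W^2}{n^3}\Big)\log n+\frac{R_m}{n}.$$

**Interval estimation.** The statistic $\hat V_k$ gives an empirical Bernstein interval in the style of Maurer and Pontil (2009).

**Theorem 3 (Finite sample CI).** *Suppose that $|y_k(x)|\le W$ and predictions are clipped. For $\alpha\in(0,1)$, let $L=\log(3/\alpha)$. For either version of the algorithm and each $k$,*
$$\Pr\Big(|\hat J_k-J_k|\le\sqrt{2L\hat V_k}+\frac{7WL}{m}\Big)\ge1-\alpha .$$

Theorems 1 and 2 bound $\hat V_k$ on average, so they also control the widths of these intervals.

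**Optimality.** Our lower bounds concern a *uniform population* of size $N$. This means that $p$ is uniform on $N$ pairs and all importance weights are positive, so any collection of paths is possible. They hold for *unrestricted procedures*. Such a procedure may query any entries $y_k(x)$, adaptively and in any order, and may report biased estimates after seeing all its data.

**Theorem 4 (A lower bound for every covariance).** *Fix $n$, $T$ and a positive semidefinite matrix $\Sigma_0$. Consider all real-valued reward sequences on a uniform population with $\Sigma\preceq\Sigma_0$. Every unrestricted procedure with budget $n$ on this class has*
$$\sup\mathrm{MSE}\ge\frac{(\operatorname{tr}\Sigma_0^{1/2})^2}{nT^2}-o(1)\qquad\text{as }N\to\infty .$$

Thus knowledge of the covariance and hindsight can improve the first term of (5) by at most a constant factor. To show that the second term is also needed, we consider a common model for recommendation data.

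**Definition 1.** For $\gamma,\sigma\ge0$, not both zero, the class $\mathcal F(\gamma,\sigma)$ contains the reward sequences with
$$y_k(x)=\langle\theta_k,\phi(x)\rangle+\varepsilon_k(x),\qquad\|\theta_k\|\le\gamma,\quad\|\phi(x)\|\le1,\quad\frac1T\sum_k\mathrm E\,\varepsilon_k(X)^2\le\sigma^2 .$$

The features $\phi$ and their dimension are unknown. The vectors $\theta_k$ can jump arbitrarily, and the residual needs no structure. The factor term ranges over a max-norm ball (Srebro and Shraibman, 2005).

**Theorem 5 (Minimax rate).** *Let*
$$\mathcal E=\frac{\sigma^2}{n}+\frac{\gamma^2}{n\min\{n,T\}}.$$

*(a) For every population, Algorithm 1, tuned as in Corollary 1 with $\bar\Lambda=\gamma\sqrt T+\sigma T$, has budget $n$ and $\mathrm{MSE}\lesssim\mathcal E$ throughout $\mathcal F(\gamma,\sigma)$.*

*(b) On a uniform population whose size is a multiple of $2n$, every unrestricted procedure with budget $n$ on $\mathcal F(\gamma,\sigma)$ has $\sup\mathrm{MSE}\ge\mathcal E/8$.*

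*(c) On a uniform population, under independent logging with $\sum_kn_k\le nT$, every estimator has*
$$\sup_{\mathcal F(\gamma,\sigma)}\mathrm{MSE}\ge\frac{(\gamma+\sigma)^2}{4\pi^2(n+1)}-o(1)\qquad\text{as }N\to\infty .$$

For $\sigma=0$, the proof bounds the two terms of (5) by multiples of $\gamma^2/(nT)$ and $\gamma^2/n^2$. Part (b) therefore shows that neither term can be dropped. It also quantifies the value of old data on this class. The minimax error falls in proportion to the length of the history until $T$ is about $n$, and further history changes it only by a constant factor.

Two examples have $\sigma=0$.

- **Low rank.** If the matrix $(y_k(x))$ has rank $d$ and entries bounded by $W$, one can take $\gamma=W\sqrt d$ (Linial et al., 2007). For $T\ge n$, the error is $O(dW^2/n^2)$.
- **Bounded variation.** If $|y_1(x)|+\sum_{k\ge2}|y_k(x)-y_{k-1}(x)|\le V$ for every $x$, one can take $\gamma=V(1+\log_2T)$, as shown in Appendix A.6. Each pair may have its own change points.

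## 6 EXTENSION TO REINFORCEMENT LEARNING

The proofs of Theorems 1–3 use only that the sampled paths are independent, identically distributed and square integrable, with mean $(J_1,\dots,J_T)$. Theorems 2 and 3 also use the bound $W$. Stochastic rewards are therefore covered by treating each draw's reward noise as part of its path.

The same observation covers finite horizon reinforcement learning with a fixed initial distribution, provided that the logger can restart from an initial state it has drawn before. A unit consists of that state and a random seed for the behavior policy. Its entry $y_k$ is the importance-weighted return of an episode in interval $k$, with environment noise independent across units. Both rewards and transitions may change. Transition noise and long products of importance weights enter $\Lambda$, $R_m$ and $W$, so the bounds can still be exponential in the episode length.

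## 7 CONCLUSION

When logged pairs can be revisited, old data can be reused in real time without bias and without a model of the drift. For latent factor rewards, the resulting estimator attains the minimax rate among all procedures.

The results have limits. The budget is an expected total, and single intervals can use far more than $n$ observations. The constants are large, and we report no experiments. The term $R_m/n$ is shown to be necessary in the minimax sense, not for each individual reward sequence.

## A TECHNICAL DETAILS

Let $\mathcal P$ be the $\sigma$-field generated by the anchor and pilot paths, and let $\mathcal H$ also include $\omega_1,\dots,\omega_T$. Let $U$ be the $T\times m$ matrix with rows $u_k^\top$. For a block $B$ of consecutive intervals, a subscript $B$ restricts a vector or matrix to those rows. Define the ridge loss
$$L^B_\lambda(v)=\min_\xi\big\{\|v_B-U_B\xi\|^2+\lambda\|\xi\|^2\big\}.$$

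Let $\zeta=z(X_{m+1})$, where $X_{m+1}$ is a fresh draw independent of the algorithm. Let $\rho\in\mathbb R^T$ be the residual vector at the minimum in (1), so that $\mathrm E\|\rho\|^2=TR_m$. Finally, set
$$M=UU^\top+\frac{\zeta\zeta^\top}{m}=\frac1m\sum_{i=1}^{m+1}z(X_i)z(X_i)^\top,\qquad\tau=\operatorname{tr}M^{1/2},\qquad\psi=\zeta^\top M^{-1/2}\zeta .$$

### A.1 Supporting Lemmas

The first lemma combines the determinant potential of Cohen et al. (2016) with the standard recursion for the ridge objective (see Azoury and Warmuth, 2001). It holds for every path, including paths unlike any in the pilot.

**Lemma 1 (One level).** *Fix $U$, $v\in\mathbb R^T$ and $\lambda>0$. Run (2) and (3) on a block $B$, from an empty schedule, with $v$ in place of $z(x)$. Then*
$$\mathrm E\|v_B-\hat v_B\|^2\le2L^B_\lambda(v),\qquad\mathrm E|S|\le\log_2\det(I+U_B^\top U_B/\lambda).$$

*Proof.* Let
$$\Phi_k=\min_\xi\Big\{\lambda\|\xi\|^2+\sum_{t\in S,\,t\le k}\frac{(v_t-u_t^\top\xi)^2}{q_t}\Big\}.$$
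Before interval $k$, this objective equals $\Phi_{k-1}+(\xi-\xi_k)^\top A_k(\xi-\xi_k)$, where $\xi_k$ is its minimizer. The prediction in (3) is $u_k^\top\xi_k$. Write $e_k=v_k-u_k^\top\xi_k$. If $k$ is added to $S$, then
$$\Phi_k-\Phi_{k-1}=\min_\delta\Big\{\delta^\top A_k\delta+\frac{(e_k-u_k^\top\delta)^2}{q_k}\Big\}=\frac{e_k^2}{q_k+h_k}.$$
Otherwise $\Phi$ does not change.

Condition on the earlier coins. If $0<h_k<1$, the expected increase of $\Phi$ is $e_k^2/2$, and the expected squared proxy error is at most $e_k^2$. If $h_k\ge1$, the proxy error is zero. Hence, for every fixed $\xi$,
$$\sum_{k\in B:\,u_k\ne0}\mathrm E(v_k-\hat v_k)^2\le2\,\mathrm E\Phi_{\max B}\le2\Big(\lambda\|\xi\|^2+\sum_{k\in B:\,u_k\ne0}(v_k-u_k^\top\xi)^2\Big).$$
The last step uses $\mathrm E[\mathbf 1\{k\in S\}/q_k]=1$. If $u_k=0$, the squared proxy error is $v_k^2=(v_k-u_k^\top\xi)^2$. Adding these terms and minimizing over $\xi$ proves the first claim.

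Each visit multiplies $\det A_k$ by $1+h_k/q_k\ge2$. The final matrix $A$ therefore satisfies $|S|\le\log_2\det(A/\lambda)$. Since $\mathrm EA=\lambda I+U_B^\top U_B$, concavity of $\log\det$ proves the second claim. ∎

The next lemma avoids estimating the covariance. It uses a leave-one-out identity familiar from ridge regression (see Mourtada and Rosasco, 2022). Paths with high leverage, for which the identity gives a poor bound, are charged to $\rho$.

**Lemma 2 (A new path).** *For every block $B$ and every $\lambda>0$,*
$$L^B_\lambda(\zeta)\le\|\rho_B\|^2+2\lambda\,\zeta^\top(M+\lambda I)^{-1}\zeta .$$

*Proof.* Let $g=\zeta^\top(UU^\top+\lambda I)^{-1}\zeta/m$. By the Sherman–Morrison formula, the last term equals $2m\lambda g/(1+g)$.

The ridge loss on all $T$ intervals is $m\lambda g$, and it is at least $L^B_\lambda(\zeta)$. This proves the claim when $g\le1$.

When $g>1$, take $\xi=\sqrt m\,b$, where $b$ attains the minimum in (1). Then
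$$L^B_\lambda(\zeta)\le\|\rho_B\|^2+m\lambda\le\|\rho_B\|^2+\frac{2m\lambda g}{1+g}.\qquad∎$$

**Lemma 3 (All levels).** *Run Algorithm 1 with scale $c$, from empty schedules, on a $\mathcal P$-measurable block $B$. For $k\in B$,*
$$\mathrm E[\hat J_k\mid\mathcal H]=J_k,\qquad\mathrm{Var}(\hat J_k\mid\mathcal H)\le\mathrm E[\hat V_k\mid\mathcal H].$$
*Given $\mathcal P$, the expected cost of step 2 is at most $14c\|U_B\|_*$, and*
$$\sum_{k\in B}\mathrm E[\hat V_k\mid\mathcal P]\le\mathrm E\Big[\frac{12\|\rho_B\|^2}{m}+\frac{72\psi}{c}\,\Big|\,\mathcal P\Big].$$

*Proof. Unbiasedness.* Given $\mathcal H$, each proxy is a fixed function of a path, and the proxies vanish for all large $j$. The members of the groups are independent draws. The conditional mean in (4) therefore telescopes to $y_k(X_0)+\mathrm E[\zeta_k\mid\mathcal H]=J_k$. Each summand has variance at most its second moment, which gives the variance inequality.

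*Cost.* Put $s_j=N_j/c$, so that $\lambda_j=s_j^2$ and $s_{j+1}=2s_j$. For $w\ge0$, monotonicity of the integrand gives
$$\sum_{j\ge1}s_j\log(1+w/s_j^2)\le2\int_0^\infty\log(1+w/s^2)\,ds=2\pi\sqrt w .$$
A visit at level $j$ costs at most $N_{j-1}+N_j=\tfrac32cs_j$. Apply Lemma 1 and sum the last display over the eigenvalues $w$ of $U_B^\top U_B$. The expected cost is at most $(3\pi/\log2)\,c\|U_B\|_*\le14c\|U_B\|_*$.

*Error.* Let $D_j=\mathrm E[\|\zeta_B-\hat z^{\,j}_B(X_{m+1})\|^2\mid\mathcal P]$, so that $D_0=0$. By Lemma 1,
$$\sum_{k\in B}\mathrm E[\hat V_k\mid\mathcal P]\le\sum_{j\ge0}\frac{2(D_j+D_{j+1})}{N_j}=6\sum_{j\ge1}\frac{D_j}{N_j}\le12\sum_{j\ge1}\frac{\mathrm E[L^B_{\lambda_j}(\zeta)\mid\mathcal P]}{N_j}.$$
Insert Lemma 2. Its first term contributes $12\|\rho_B\|^2/m$, because $\sum_{j\ge1}1/N_j=1/m$. For its second term, every $w>0$ satisfies
$$\sum_{j\ge1}\frac{\lambda_j}{N_j(w+\lambda_j)}=\frac1c\sum_{j\ge1}\frac{s_j}{w+s_j^2}\le\frac1{c\sqrt w}\sum_{j\ge1}\min\Big\{\frac{s_j}{\sqrt w},\frac{\sqrt w}{s_j}\Big\}\le\frac3{c\sqrt w}.$$
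The last sum is at most $t+2/t\le3$ for some $t\in[1,2)$, by summing two geometric series. Since $\zeta$ lies in the range of $M$, we can apply this bound to the positive eigenvalues of $M$. The second term thus contributes at most $72\psi/c$. ∎

**Lemma 4 (Moments).** *We have $\|U\|_*\le\tau$, and*
$$\mathrm E\|U\|_*\le\sqrt2\,\Lambda,\qquad\mathrm E\psi\le\sqrt2\,\Lambda,\qquad\mathrm E[\psi\tau]\le2\Lambda^2 .$$

*Proof.* The first claim follows from $UU^\top\preceq M$. Each $z(X_i)$ with $i\ge1$ lies in the range of $\Sigma$ almost surely and has second moment matrix $2\Sigma$. For any positive semidefinite $Q$ with range in that of $\Sigma$, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}Q^{1/2})^2=\big(\operatorname{tr}[\Sigma^{1/4}\,\Sigma^{-1/4}Q^{1/2}]\big)^2\le\Lambda\operatorname{tr}(\Sigma^{-1/2}Q).$$
Taking $Q=UU^\top$ and $Q=M$ gives $\mathrm E\|U\|_*^2\le2\Lambda^2$ and $\mathrm E\tau^2\le2\Lambda^2(m+1)/m$.

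The matrix $M$ is a symmetric function of the exchangeable paths $z(X_1),\dots,z(X_{m+1})$, and $\sum_iz(X_i)^\top M^{-1/2}z(X_i)=m\tau$. Hence
$$\mathrm E\psi=\frac m{m+1}\mathrm E\tau,\qquad\mathrm E[\psi\tau]=\frac m{m+1}\mathrm E\tau^2 .$$
The remaining claims follow from Jensen's inequality. ∎

### A.2 Proof of Theorem 1

Apply Lemma 3 with $B=\{1,\dots,T\}$, take expectations, and use Lemma 4. Step 1 costs $(2m+1)T$. The constants follow from $14\sqrt2\le20$ and $72\sqrt2\le102$. ∎

### A.3 Proof of Theorem 2

The stages are $\mathcal P$-measurable blocks $B_0,\dots,B_\ell$ that partition the intervals. Lemma 3 applies to each of them and gives unbiasedness.

Deleting rows does not increase the nuclear norm, so $\|U_{B_i}\|_*\le a_i$. The expected cost is therefore at most $nT/2+\sum_i14c_ia_i=nT$.

If a stage $i\ge1$ is nonempty, then $a_i<2\hat\Lambda_T\le2\tau$. The thresholds of the nonempty stages thus sum to at most $a_0+4\tau$. Also $\sum_i\|\rho_{B_i}\|^2=\|\rho\|^2$. Summing Lemma 3 over the nonempty stages gives
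$$\sum_k\mathrm E\hat V_k\le\frac{12TR_m}{m}+\frac{72\cdot28(\ell+1)}{nT}\,\mathrm E[\psi(a_0+4\tau)].$$
By Lemma 4, the last expectation is at most $\sqrt2a_0\Lambda+8\Lambda^2\le a_0^2/2+9\Lambda^2$. Use $a_0\le2WT/n$ and divide by $T$. ∎

### A.4 Proof of Theorem 3

Condition on $\mathcal H$. The summands $Z_i=d_{j,k}(x)/N_j$ in (4) are independent, and all but finitely many vanish identically. Clipping ensures that $|Z_i|\le\beta:=2W/m$. Let $v=\sum_i\mathrm EZ_i^2$. The claim is trivial if $v=0$.

By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat J_k-J_k|\le\sqrt{2Lv}+\tfrac43\beta L .$$
Independent nonnegative variables $Y_i$ satisfy
$$\Pr\Big(\sum_i(\mathrm EY_i-Y_i)\ge t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathrm EY_i^2}\Big)$$
(Maurer, 2003). Take $Y_i=Z_i^2$, so that $\sum_i\mathrm EY_i^2\le\beta^2v$. With probability at least $1-e^{-L}$, we get $\hat V_k\ge v-\beta\sqrt{2Lv}$, and hence $\sqrt v\le\hat V_k^{1/2}+\beta\sqrt{2L}$.

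On both events, the error is at most $(2L\hat V_k)^{1/2}+\tfrac{10}3\beta L$. Finally, $\tfrac{10}3\beta\le7W/m$ and $3e^{-L}=\alpha$. ∎

### A.5 Proof of Theorem 4

The proof is a trace argument of the kind used for the singular value bound of Li and Miklau (2013).

Fix $\eta\in(0,1)$ and $\kappa>0$, and let $\Gamma=((1-\eta)\Sigma_0)^{1/2}$. Draw $\theta\sim\mathcal N(0,\kappa I)$ and independent $\xi_x\sim\mathcal N(0,I)$, and set $y(x)=\Gamma(\theta+\xi_x)$. Let $\mathcal G$ be the event that the resulting population has $\Sigma\preceq\Sigma_0$. By the law of large numbers, $\Pr(\mathcal G)\to1$. The vector $J$ of values satisfies $\mathrm E\|J-\Gamma\theta\|^2\le\operatorname{tr}\Sigma_0/N\to0$.

*Posterior risk.* Let $\Pi_x$ project onto the span of the rows of $\Gamma$ queried at $x$. The answers at $x$ are equivalent to $\Pi_x(\theta+\xi_x)$. The choice of queries depends on $\theta$ only through earlier answers, so it contributes no factor involving $\theta$ to the likelihood. The posterior of $\theta$ is therefore Gaussian with precision
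$$F=\kappa^{-1}I+\sum_x\Pi_x .$$
If $C$ is the number of queries, then $\operatorname{tr}F\le T/\kappa+C$. Let $v=\operatorname{tr}(\Gamma F^{-1}\Gamma)$. By the Cauchy–Schwarz inequality and $F\succeq I/\kappa$,
$$\frac{(\operatorname{tr}\Gamma)^2}{T/\kappa+C}\le v\le\kappa\operatorname{tr}\Sigma_0 .$$
The budget gives $\mathrm E[C\mathbf 1_{\mathcal G}]\le nT$. A second use of Cauchy–Schwarz yields
$$\mathrm Ev\ge\frac{(\operatorname{tr}\Gamma)^2\Pr(\mathcal G)^2}{T/\kappa+nT}.$$

*Restriction to the class.* Work conditionally on the data. Let $Y$ be $\Gamma\theta$ minus its posterior mean, and let $q$ be the posterior probability of $\mathcal G^c$. Then $\mathrm E\|Y\|^2=v$ and $\mathrm E\|Y\|^4\le3v^2$. Also $\|\mathrm E[Y\mathbf 1_{\mathcal G}]\|^2=\|\mathrm E[Y\mathbf 1_{\mathcal G^c}]\|^2\le vq$. If $q\le1/16$, then for every vector $a$,
$$\mathrm E[\|Y-a\|^2\mathbf 1_{\mathcal G}]\ge\mathrm E[\|Y\|^2\mathbf 1_{\mathcal G}]-\frac{\|\mathrm E[Y\mathbf 1_{\mathcal G}]\|^2}{1-q}\ge v\Big(1-\sqrt{3q}-\frac q{1-q}\Big)\ge v(1-4\sqrt q).$$
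The final bound is trivial if $q>1/16$. Averaging over the data,
$$\mathrm E[\|\hat J-\Gamma\theta\|^2\mathbf 1_{\mathcal G}]\ge\mathrm Ev-4\kappa\operatorname{tr}\Sigma_0\sqrt{\Pr(\mathcal G^c)} .$$
By the triangle inequality in $L^2$, and uniformly over procedures,
$$T\sup\mathrm{MSE}\ge\mathrm E[\|\hat J-J\|^2\mathbf 1_{\mathcal G}]\ge\frac{(1-\eta)(\operatorname{tr}\Sigma_0^{1/2})^2}{T/\kappa+nT}-o(1).$$
Let $N\to\infty$, then $\kappa\to\infty$ and $\eta\to0$. ∎

### A.6 Proof of Theorem 5

**Part (a).** By Corollary 1, it suffices to show that on $\mathcal F(\gamma,\sigma)$,
$$\Lambda\le\gamma\sqrt T+\sigma T,\qquad R_m\le\frac{8\gamma^2}{m+1}+16\sigma^2 .$$

Centering is an orthogonal projection, so $\Lambda$ is at most the nuclear norm of the matrix $(\sqrt{p(x)}\,y_k(x))$. Its factor term is a product of matrices with Frobenius norms at most $1$ and $\gamma\sqrt T$. Its residual term has rank at most $T$ and Frobenius norm at most $\sigma\sqrt T$. This proves the first bound.

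For the second, let $Z$, $\Psi$ and $\Delta$ have rows
$$z(X_i),\qquad\tfrac12\big(\phi(X_i)-\phi(X_0)\big),\qquad\varepsilon(X_i)-\varepsilon(X_0),$$
for $i=1,\dots,m+1$. If $\Theta$ has columns $\theta_k$, then $Z=2\Psi\Theta+\Delta$. Set $H=\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top$. We have $0\preceq H\preceq I$. Also $H_{ii}\le1/2$, because the rows of $\Psi$ have norm at most one.

Approximate row $i$ of $Z$ by the other rows, with coefficients $b_l=H_{il}/(1-H_{ii})$. These coefficients are feasible in (1), since
$$\sum_{l\ne i}b_l^2=\frac{(H^2)_{ii}-H_{ii}^2}{(1-H_{ii})^2}\le\frac{H_{ii}}{1-H_{ii}}\le1 .$$
The residual is row $i$ of $(I-H)Z$, divided by $1-H_{ii}$. By exchangeability,
$$(m+1)TR_m\le4\,\mathrm E\|(I-H)Z\|_F^2 .$$
The matrix $(I-H)\Psi=\Psi(I+\Psi^\top\Psi)^{-1}$ has operator norm at most $1/2$. Hence $\|(I-H)Z\|_F\le\gamma\sqrt T+\|\Delta\|_F$. Since $\mathrm E\|\Delta\|_F^2\le2(m+1)T\sigma^2$, the second bound follows.

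**Part (b).** Divide the population into $2n$ equal clusters. For $x$ in cluster $i$, set $y_k(x)=a\,s_{k,i}$, where the $s_{k,i}$ are independent uniform signs and
$$a=\sigma+\frac{\gamma}{\sqrt{\min\{2n,T\}}}.$$
Every such sequence lies in $\mathcal F(\gamma,\sigma)$, with residual $\sigma s_{k,i}$. If $2n\le T$, take $\phi(x)=e_i$ and $\theta_k=\gamma s_{k,\cdot}/\sqrt{2n}$. Otherwise, take $\phi(x)=s_{\cdot,i}/\sqrt T$ and $\theta_k=\gamma e_k$. Here $e_i$ denotes a standard basis vector.

Each query reveals one of the $2nT$ signs, so at least $nT$ remain unseen in expectation. Given the data, the unseen signs are independent and uniform. Each contributes $a^2/(2n)^2$ to the posterior variance of one $J_k$. The Bayes MSE is therefore at least $a^2/(4n)\ge\mathcal E/8$.

**Part (c).** Draw all $\nu_k$ and $g_x$ independently from the density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has mean zero and Fisher information $\pi^2$ for location. Set
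$$y_k(x)=\tfrac12(\gamma+\sigma)(\nu_k+g_x).$$
This sequence lies in $\mathcal F(\gamma,\sigma)$, with $\theta_k=\gamma(\nu_k,1)/\sqrt2$ and $\phi(x)=(1,g_x)/\sqrt2$. As $N\to\infty$, the difference $J_k-\tfrac12(\gamma+\sigma)\nu_k$ tends to zero in $L^2$. With probability tending to one, no pair is drawn twice.

Condition on distinct drawn pairs. The only data relevant to $\nu_k$ are then $n_k$ independent observations of $\nu_k+g$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the data and prior Fisher informations. For $\nu_k$, this is $1/(\pi^2(n_k+1))$. Averaging over $k$, convexity and the triangle inequality in $L^2$ give the claim. ∎

**The bounded variation example.** Set $y_0=0$ and $d=1+\lfloor\log_2T\rfloor$. Index coordinates by the dyadic blocks contained in $\{1,\dots,T\}$, which have $d$ possible lengths. Each set $\{1,\dots,k\}$ is a disjoint union of at most $d$ such blocks. Let $\theta_k$ equal $V\sqrt d$ on those blocks and zero elsewhere, and let
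$$\phi_B(x)=\frac1{V\sqrt d}\sum_{t\in B}\big(y_t(x)-y_{t-1}(x)\big).$$
Then $\langle\theta_k,\phi(x)\rangle=y_k(x)$ and $\|\theta_k\|\le Vd$. Blocks of one length are disjoint, so they contribute at most $1/d$ to $\|\phi(x)\|^2$. Hence $\|\phi(x)\|\le1$.
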